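# Minimax Rates for Generating Jump-Diffusion Paths with Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generation of new paths of a $d$-dimensional jump-diffusion from $N$ independent trajectories, each recorded over $M$ steps of a fixed time interval. Zhao, Liu and Guibert (2026) bound the path-level KL risk of a conditional diffusion model for this task. Their bound contains a statistical term of order at least $M/N$ and an unevaluated approximation error, and they leave uniformity in the step size open. We remove the factor $M$ from the statistical term, under weaker assumptions, by reweighting the loss and drawing one score network per generated path. For elliptic $C^r$ coefficients and a $\beta$-smooth jump density, with $r\ge\beta+2$, we then obtain for all $N$ and $M$ the explicit rate
$$N^{-\beta/(\beta+d)}+M\,(NM)^{-2r/(2r+d)},$$
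up to logarithmic factors. This rate is minimax optimal when it is at most one and $M\ge N^{1/(\beta+d)}$. On the same class, every generator that outputs a Markov chain has worst-case KL risk at least of order $M/N$.

## 1 Introduction

**Motivation.** A generator of high-frequency paths applies a learned transition $M$ times, so its one-step errors accumulate. Each training path, however, also supplies $M$ transitions. We determine how these two effects balance for jump-diffusions, whose increments combine a fluctuation of size $M^{-1/2}$ with a jump of probability of order $M^{-1}$.

**Model.** The process $(X_t)_{t\in[0,T]}$ takes values in $\mathbb R^d$ and is a Markov solution of
$$dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_E\gamma(X_{t-},z)\,\Pi(dt,dz),\qquad X_0\sim\mu_0. \tag{1}$$
Here $W$ is a Brownian motion and $\Pi$ is a Poisson measure with intensity $dt\,\nu(dz)$, where $\lambda=\nu(E)<\infty$. The objects $X_0,W,\Pi$ are independent. Only $\mu_0$ is known.

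**Objective.** Put $\Delta=T/M$ and $t_m=m\Delta$. Let $P_\Delta(x,\cdot)$ be the law of $X_\Delta-X_0$ given $X_0=x$, and let $P_{0:M}$ be the law of $(X_{t_0},\dots,X_{t_M})$. A *generator* is a data-dependent law $\widehat P$ on $(\mathbb R^d)^{M+1}$. Its risk is
$$\mathcal R_N(\widehat P)=\mathbb E\,\mathrm{KL}(P_{0:M}\,\|\,\widehat P).$$
We call the generator *Markov* if $\widehat P$ is always the law of a Markov chain, possibly with time-dependent kernels.

**Training data.** We observe independent paths $\mathcal Z^{(1)},\dots,\mathcal Z^{(N)}$ with law $P_{0:M}$. A path is written as its sequence $(x_m,y_m)_{m<M}$ of states and increments.

**Related work and positioning.** Gao, Zha and Zhou (2025) bound the path KL divergence for continuous diffusions in terms of the score error. Zhao, Liu and Guibert (2026), cited below as ZLG, allow jumps and train one network on the pooled transitions. Their Theorem 3.9 reads
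$$\mathcal R_N\le CM\Big\{\big[\alpha_{\mathcal T}^2+h(1+\mathcal T)^5\big]\big[M_2+d(1+L_1)\big]+(1+\mathcal T)^3\,\mathfrak S\Big\}. \tag{2}$$
The sampler parameters $\mathcal T,h,\alpha_{\mathcal T}$ are defined in Section 2, $M_2$ is the second moment of an increment, and $L_1$ is an averaged Lipschitz constant of the increment score. The quantity $\mathfrak S$ contains approximation and optimization errors. It also contains a term of order at least $S_{\rm tot}/(hN)$, where $S_{\rm tot}$ counts the network parameters. Thus (2) is uninformative for $M\ge N$.

For independent data with a fixed smooth density, rates for diffusion models are given by Oko et al. (2023), and in the conditional case by Fu et al. (2024) and Zhu (2026). These results do not cover a kernel that degenerates as $\Delta\to0$. Even with $NM$ independent pairs and uniform constants, summing their rate along a path would give $M^{d/(\beta+d)}N^{-\beta/(\beta+d)}$.

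The squared-error rate $(NM)^{-2r/(2r+d)}$ is familiar from estimation of the diffusion coefficient without jumps. See Hoffmann (1999) and Ella-Mintsa (2025) for $d=1$, and the preprint arXiv:2612.43998 for the multidimensional problem. Those works measure the error on the coefficient, whereas we measure it on the path law.

For autoregressive models, Foster et al. (2024) obtain Hellinger bounds free of the horizon. Chen et al. (2025) and Xu et al. (2026) show that proper learners pay the horizon in KL. Our lower bound for Markov generators adapts the rare-event mechanism of Chen et al.

Several of our tools are borrowed:

- The statistical arguments are the progressive mixture (Barron, 1987; Yang and Barron, 1999) and minimum description length (Barron and Cover, 1991; see arXiv:2612.45173 for path space). We apply them to the variational loss of Ho et al. (2020).
- Our discretization estimate follows the Fisher-information and entropy analyses of Conforti et al. (2025) and Reeves and Pfister (2025).
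- Controlling a regularized score by a Hellinger distance is an idea of Jiang and Zhang (2009), used for score estimation by Wibisono et al. (2024).
- Rescaling a short increment and applying Malliavin calculus goes back to Watanabe (1987); see also Gobet (2001).

**Contribution of this paper.** First, we remove the factors $M$ and $1/h$ from the statistical term of (2), and replace the Lipschitz score by finite Fisher information (Theorem 3.5 and Corollary 3.6). The noising process, the sampler and the network class of ZLG are kept.

Second, we bound the score approximation error with explicit dependence on $\Delta$ (Theorem 3.4). This yields our main result, the rate
$$\varepsilon_{N,M}=N^{-\beta/(\beta+d)}+M\,(NM)^{-2r/(2r+d)}, \tag{3}$$
attained without knowledge of $r$ or $\beta$ (Theorem 3.7).

Third, we prove a matching lower bound, and show that no Markov generator, including that of ZLG, can improve on $M/N$ (Theorem 3.8).

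**Organization of this paper.** Section 2 defines the generators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in Appendix A.

**Notation.** Let $\mu_m$ be the law of $X_{t_m}$ and $\bar\mu_M=M^{-1}\sum_{m<M}\mu_m$. The pair $(X,Y)$ has law $\bar\mu_M(dx)P_\Delta(x,dy)$, with $M_{X,2}=\mathbb E|X|^2$ and $M_2=\mathbb E|Y|^2$. We write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, $\phi=\phi_I$, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R^d)$. The squared Hellinger distance is $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. Finally, $\Lambda=2+\log(NM)$, and $u\lesssim v$ means $u\le C\Lambda^Cv$ with $C$ independent of $N$ and $M$.

## 2 Conditional Diffusion Models for Path Generation

**Forward noising process.** Fix $a_0,b_0>0$, a horizon $\mathcal T\ge1$ and a number of steps $K$. Put $h=\mathcal T/K$ and $\tau_k=kh$, and assume $\bar h:=h(1+\mathcal T)\le1$. With an independent Brownian motion $\mathsf B$, let
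$$dU_\tau=-\tfrac12(a_0\tau+b_0)U_\tau\,d\tau+\sqrt{a_0\tau+b_0}\,d\mathsf B_\tau,\qquad U_0=Y.$$
Then $U_\tau=\alpha_\tau Y+\rho_\tau\xi_\tau$, where $\alpha_\tau=e^{-a_0\tau^2/4-b_0\tau/2}$, $\rho_\tau^2=1-\alpha_\tau^2$, and $\xi_\tau$ is standard Gaussian and independent of $(X,Y)$. A subscript $k$ stands for $\tau_k$.

**Conditional score.** Let $s^\star(\tau,\cdot,x)$ be the score of $U_\tau$ given $X=x$. As in ZLG, the error of a candidate $s$ is
$$\mathcal E(s)=\frac1K\sum_{k=1}^K\mathbb E\,|s(\tau_k,U_k,X)-s^\star(\tau_k,U_k,X)|^2.$$

**Reverse process.** Put $w_k=(a_0\tau_k+b_0)h$ and $m^s_k(u,x)=(1+w_k/2)u+w_ks(\tau_k,u,x)$. The Euler sampler of ZLG is
$$\widehat U_K\sim\mathcal N(0,I),\qquad \widehat U_{k-1}\sim\mathcal N\big(m_k^s(\widehat U_k,x),\,w_kI\big),\quad k=K,\dots,1. \tag{4}$$
Let $P^s$ be the law of the chain that starts from $\mu_0$ and moves from $x$ to $x+\widehat U_0$ at each of $M$ steps.

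**Denoising loss.** We use the variational loss of (4):
$$\ell(s;x,y)=\sum_{k=1}^K\frac{\mathbb E\big[|U_{k-1}-m_k^s(U_k,x)|^2\,\big|\,U_0=y\big]}{2w_k},\qquad \mathcal L(s;\mathcal Z)=\sum_{m<M}\ell(s;x_m,y_m).$$
Up to a term free of $s$, this is denoising score matching with weights $w_k/2$ and targets $-(1+O(\bar h))\xi_k/\rho_k+O(\bar h)U_k$.

**Estimation function class.** Let $\pi$ be a probability on a countable set of scores with at most linear growth in $(u,x)$. Our main choice is as follows. Let $\mathcal F_{S,B}$ consist of the ReLU networks with input $(\tau,u,x)$, at most $S$ hidden units, and at most $S$ nonzero weights and biases, all in $2^{-B}\mathbb Z\cap[-2^B,2^B]$. Set
$$\pi^\star=\sum_{S,B\ge1}2^{-S-B}\,\mathrm{Unif}(\mathcal F_{S,B}).$$
Counting architectures, positions and values gives
$$\log(1/\pi^\star(s))\le CS(B+\log S),\qquad s\in\mathcal F_{S,B}. \tag{5}$$

**Training and path generation.** For $0\le n\le N$, let $\pi_n(s)\propto\pi(s)\exp\{-\sum_{i\le n}\mathcal L(s;\mathcal Z^{(i)})\}$. To generate a path, draw $n$ uniformly, draw $s\sim\pi_n$, and use this network for all $M$ steps. The resulting generator is
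$$\widehat P^{\rm mix}=\frac1{N+1}\sum_{n=0}^N\sum_s\pi_n(s)P^s.$$
We also study the single network
$$\hat s\in\arg\min_s\Big\{\sum_{i\le N}\mathcal L(s;\mathcal Z^{(i)})+2\log\frac1{\pi(s)}\Big\}.$$
The minimum is attained because $\mathcal L\ge0$ and the penalty has finite sublevel sets.

## 3 Theoretical Analysis

After stating the assumptions, we decompose the increment density and approximate its score. We then give upper and lower bounds for the path law.

### 3.1 Assumptions

**Assumption 3.1.** The moments $M_{X,2}$ and $M_2$ are finite. The kernel $P_\Delta$ has a density $p_\Delta$ whose averaged Fisher information $J_\Delta=4\,\mathbb E\|\nabla\sqrt{p_\Delta(\cdot\mid X)}\|_2^2$ is finite.

The assumptions of ZLG imply this one. Indeed, integration by parts with a cutoff gives $\int|\nabla\log p|^2p=-\int\operatorname{div}(\nabla\log p)\,p$ for a density with Lipschitz score and finite second moment. Hence $J_\Delta\le dL_1$.

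For explicit rates we impose conditions on the coefficients of (1) only.

**Assumption 3.2 (the class $\mathcal C(r,\beta,A)$).** Let $\beta\ge1$ and $r\ge\beta+2$ be integers, and let $A\ge1$.

1. The functions $b,\sigma$ are $C^r$, with derivatives of orders $1,\dots,r$ bounded by $A$. Moreover $|b(0)|\le A$, $|\sigma|\le A$ and $a:=\sigma\sigma^\top\succeq I/A$.
2. If $\lambda>0$, the image of $\nu/\lambda$ under $\gamma(x,\cdot)$ has a density $j(x,\cdot)$, with $j\in C^\beta(\mathbb R^{2d})$. For $1\le|\kappa|\le\beta$ we have $\partial^\kappa j=\Xi_\kappa j$, where $\sup_x\int|\Xi_\kappa|^{2\beta}j\,dy\le A$.
3. We have $\int e^{|x|/A}\mu_0(dx)\le A$ and $\lambda\sup_x\int e^{|y|/A}j(x,y)\,dy\le A$.

The drift may be unbounded and $j$ may vanish. Under Assumption 3.2, constants depend only on $d,r,\beta,A,T,a_0,b_0$.

### 3.2 Two-Scale Decomposition

The density $p_\Delta$ becomes singular as $\Delta\to0$, but it is built from functions that stay smooth. For a function $F(x,z)$ such that $x\mapsto F(x,\cdot)$ is continuous in $L^2$, set
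$$\|F\|_{\beta,R}=\max_{|\kappa|\le\beta}\ \operatorname*{ess\,sup}_{|x|_\infty<R}\|\partial^\kappa F(x,\cdot)\|_2,$$
where the derivatives are weak derivatives in $(x,z)$.

**Proposition 3.3.** Under Assumption 3.2, for every $\Delta\le T$,
$$p_\Delta(y\mid x)=\frac{e^{-\lambda\Delta}}{\Delta^{d/2}}\Big[\sqrt{\phi_{a(x)}}+\sqrt\Delta\,F_0(x,\cdot)\Big]^2\Big(\frac y{\sqrt\Delta}\Big)+(1-e^{-\lambda\Delta})F_1(x,y)^2. \tag{6}$$
The functions $F_0,F_1$ depend on $\Delta$ and satisfy $\|F_i\|_{\beta,R}\le CR^C$ for all $R\ge1$. Assumption 3.1 holds with $M_{X,2}+M_2\le C$ and $J_\Delta\le C/\Delta$.

### 3.3 Score Approximation Error

For the explicit rates we take
$$\mathcal T=1+2\sqrt{\Lambda/a_0},\qquad K=\lceil(1+\mathcal T)^2NM^2\rceil. \tag{7}$$

**Theorem 3.4.** Suppose Assumption 3.2 and (7) hold, and let $1\le\Omega,\Omega'\le NM$. There is $s\in\mathcal F_{S,B}$ with $S\lesssim\Omega^{2d}+\Omega'^{\,d}$ and $B\lesssim1$ such that
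$$\mathcal E(s)\lesssim\Delta\,\Omega^{-2\beta}+\Omega'^{\,-2r}+(NM)^{-1}.$$
If $\sigma$ is constant, both terms in $\Omega'$ can be dropped.

The factor $\Delta$ cancels the length of the path. Only $a$, a function of $d$ variables, must be resolved more finely as $M$ grows.

### 3.4 KL Bounds for Generated Path Laws

Write
$$\mathfrak R_N=\max\big\{\mathcal R_N(\widehat P^{\rm mix}),\ \mathbb E\,\mathrm H^2(P_{0:M},P^{\hat s})\big\},\qquad \mathfrak D=\big[\alpha_{\mathcal T}^2+h(1+\mathcal T)^3\big](M_2+d+J_\Delta).$$

**Theorem 3.5.** Under Assumption 3.1 there is $C=C(a_0,b_0)$ such that, for every $\pi$,
$$\mathfrak R_N\le\inf_s\Big\{CM\big[\mathfrak D+(1+\mathcal T)^2\mathcal E(s)\big]+\frac2N\log\frac1{\pi(s)}\Big\}.$$
The conditions $\mathcal T\ge1$ and $\bar h\le1$ can be dropped if $C$ may depend on $\mathcal T$, as it does in (2).

For a direct comparison, let $\mathcal F=\mathcal F(L,\mathbf p,S,G,F)$ be the network class of ZLG. It has depth $L$, maximal width $p_{\max}$ and $S_{\rm tot}$ free parameters, each bounded by $1\vee G$. Put $D=(1\vee G)(1+p_{\max})$.

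**Corollary 3.6.** There is a finite subset of $\mathcal F$, not depending on the process, whose uniform prior satisfies, under Assumption 3.1,
$$\mathfrak R_N\le CM\Big[\mathfrak D+(1+\mathcal T)^2\inf_{\mathcal F}\mathcal E\Big]+C\,\frac{S_{\rm tot}(L+1)\log\big(NMD(1+\mathcal T)\big)}N+C\,\frac{M_{X,2}+M_2}{N^2}.$$

Theorem 3.7 of ZLG implies $\inf_{\mathcal F}\mathcal E\le C\mathfrak S$, so the first term is at most a constant times the right side of (2). The statistical term now depends on $M$ only through a logarithm.

Combining Theorems 3.4 and 3.5 gives the main result.

**Theorem 3.7.** Take $\pi=\pi^\star$ and the parameters (7). For all $N,M\ge1$,
$$\sup_{\mathcal C(r,\beta,A)}\mathfrak R_N\le C\Lambda^C\Big[N^{-\beta/(\beta+d)}+M\,(NM)^{-2r/(2r+d)}\Big].$$
On the subclass where $\sigma$ is an unknown constant, the bound is $C\Lambda^CN^{-\beta/(\beta+d)}$.

### 3.5 Lower Bounds

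**Theorem 3.8.** Let $\mu_0$ be uniform on $[0,1]^d$, and let $A$ be large enough in terms of $d,r,\beta,T$. There are $c>0$ and $N_0$ such that the following hold for $N\ge N_0$.

1. If $M\ge N^{1/(\beta+d)}$, every generator satisfies
$$\sup_{\mathcal C(r,\beta,A)}\mathcal R_N(\widehat P)\ge\sup_{\mathcal C(r,\beta,A)}\mathbb E\,\mathrm H^2(P_{0:M},\widehat P)\ge c\,(1\wedge\varepsilon_{N,M}).$$
On the subclass $\sigma=I$, the lower bound is $cN^{-\beta/(\beta+d)}$.
2. If $M\ge2$, every Markov generator satisfies $\sup_{\mathcal C(r,\beta,A)}\mathcal R_N(\widehat P)\ge cM/N$.

A single network is therefore nearly optimal in Hellinger distance. In KL, no choice of architecture or loss allows a single network to beat $M/N$.

## 4 Examples

**Mean reversion with state-dependent jumps.** Take $b(x)=-x$ and $\sigma$ as in Assumption 3.2. Let $\nu=\lambda\mathcal N(0,I)$ and $\gamma(x,z)=\gamma_0(x)+\gamma_1(x)z$. Suppose that $\gamma_0,\gamma_1,\gamma_1^{-1}$ are bounded in $C^\beta$ and that $\mu_0$ is Gaussian. Each $\Xi_\kappa$ is then bounded by a polynomial in $|y|$, so Theorem 3.7 applies.

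**Sampling regimes.** For $M=N^q$, Theorems 3.7 and 3.8 give the following, up to logarithms.

| Range of $q$ | Minimax KL risk | Dominant source |
|---|---|---|
| $\frac1{\beta+d}\le q\le\frac{2r-\beta}{\beta+d}$ | $N^{-\beta/(\beta+d)}$ | jump law |
| $\frac{2r-\beta}{\beta+d}\le q<\frac{2r}d$ | $N^{-(2r-qd)/(2r+d)}$ | diffusion coefficient |
| $q\ge\frac{2r}d$ | bounded away from zero | diffusion coefficient |

For instance, let $d=1$, $\beta=2$, $r=4$ and $M=N$. The generator $\widehat P^{\rm mix}$ attains the optimal rate $N^{-2/3}$, while the worst-case KL risk of every Markov generator stays bounded away from zero.

## 5 Conclusion

Conditional diffusion models can generate high-frequency jump-diffusion paths at the minimax rate, up to logarithms. On the class considered here, this answers the question of uniformity in $\Delta$. For constant $\sigma$, the risk bound depends on $\Delta$ only logarithmically. For $\sigma$ of finite smoothness, no uniform bound tending to zero exists, and (3) gives the deterioration.

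**Limitation.** The results are statistical. We report no experiments, do not bound the cost of computing $\hat s$ or sampling $\pi_n$, and do not optimize $K$ or the logarithmic factors. The optimal rate remains open for $M<N^{1/(\beta+d)}$ and for $r<\beta+2$.

# Supplementary Material

## A Detailed Proofs

### A.1 Proofs of Section 3.2

Let $Q(\theta,dz)$ be a weakly continuous family of probabilities on $\mathbb R^d$, indexed by an open Euclidean set. For $A'\ge1$, call it *$(n,A')$-regular* if, for $1\le|\kappa|\le n$, its distributional derivatives in $(\theta,z)$ satisfy
$$\partial^\kappa Q=\Xi_\kappa Q,\qquad\|\Xi_\kappa(\theta,\cdot)\|_{L^{2n}(Q(\theta,\cdot))}\le A'\quad\text{for a.e. }\theta.$$

Regularity is stable under two operations.

*Weak limits.* By duality, regularity is equivalent to
$$\Big|\iint\partial^\kappa f\,dQ\,d\theta\Big|\le A'\int\|f(\theta,\cdot)\|_{L^{2n/(2n-1)}(Q(\theta,\cdot))}\,d\theta,\qquad f\in C_c^\infty.$$
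This inequality passes to weak limits taken for each $\theta$.

*Mixtures.* If $Q=\mathbb EQ_\omega$ and $\partial^\kappa Q_\omega=\Xi_{\kappa,\omega}Q_\omega$, then $\Xi_\kappa$ is a conditional expectation of $\Xi_{\kappa,\omega}$. By Jensen's inequality, it suffices to bound $\mathbb E\int|\Xi_{\kappa,\omega}|^{2n}\,dQ_\omega$ uniformly in $\theta$.

**Lemma A.1.** An $(n,A')$-regular family has densities $g(\theta,\cdot)$, and $\theta\mapsto\sqrt{g(\theta,\cdot)}$ is continuous in $L^2$. For $|\kappa|\le n$ and a.e. $\theta$, we have $\|\partial^\kappa\sqrt g(\theta,\cdot)\|_2\le CA'^{\,n}$. For $|\kappa|=1$, we have $\partial^\kappa\sqrt g=\frac12\Xi_\kappa\sqrt g$.

*Proof.* Mollify with a kernel that is compactly supported in $\theta$ and Gaussian in $z$. The result $g_\epsilon$ is smooth and positive. As a mixture of translates, it is $(n,A')$-regular on interior subsets.

By Faà di Bruno's formula, $\partial^\kappa\sqrt{g_\epsilon}/\sqrt{g_\epsilon}$ is a linear combination of products of at most $n$ weights $\partial^{\kappa'}g_\epsilon/g_\epsilon$. Hölder's inequality gives the claimed bound for $g_\epsilon$, at every $\theta$ by Fatou's lemma.

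For fixed $\theta$, the measures $g_\epsilon\,dz$ converge weakly to $Q(\theta,\cdot)$, so they are tight. Their square roots are bounded in $H^1$ and hence, by Rellich's theorem, relatively compact in $L^2$. Every limit is the square root of a density of $Q(\theta,\cdot)$. The derivative bounds and the local Lipschitz bound in $\theta$ pass to the limit.

The last claim follows from $\partial g=2\sqrt g\,\partial\sqrt g$, since $\partial\sqrt g=0$ a.e. on $\{g=0\}$. ∎

**Lemma A.2.** Let $dZ_t=\mathsf b(\theta,Z_t)\,dt+\varsigma(\theta,Z_t)\,dW_t$ with $Z_0=0$, where the coefficients are smooth with polynomially growing derivatives. Suppose that
$$\varsigma\varsigma^\top\succeq I/A,\qquad|\nabla_z\mathsf b|+|\nabla_z\varsigma|\le A,\qquad|\partial^\kappa\mathsf b|+|\partial^\kappa\varsigma|\le A'(1+|z|)^{n+1}\quad(0\le|\kappa|\le n+1).$$
Then the law of $Z_1$ is $(n,CA'^{\,C})$-regular, where $C$ depends only on $A$, $n$ and the dimensions.

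*Proof.* Let $\mathrm D$ be the Malliavin derivative. For $1\le i+|\kappa|\le n+1$, the process $\mathrm D^i\partial_\theta^\kappa Z$ solves a linear SDE with linear part $(\nabla_z\mathsf b,\nabla_z\varsigma)$. Its initial value and forcing are polynomials in lower-order processes and in derivatives of the coefficients of order at most $n+1$ (Kusuoka and Stroock, 1984; Nualart, 2006, Section 2.2). By induction, the Burkholder and Gronwall inequalities bound each moment of $Z$ and of these processes by $CA'^{\,C}$.

The Malliavin matrix of $Z_1$ is $\int_0^1\mathsf J_t\varsigma\varsigma^\top\mathsf J_t^\top dt$, where $\mathsf J_t$ is the Jacobian of the flow from $t$ to $1$. Its inverse has norm at most $A\sup_t|\mathsf J_t^{-1}|^2$, whose moments are bounded in terms of $A$. The integration-by-parts formula (Nualart, 2006, Proposition 2.1.4) therefore gives, for $|\iota|\le n$ and any smooth functional $G$,
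$$\mathbb E[\partial^\iota f(Z_1)G]=\mathbb E[f(Z_1)\Xi],\qquad\|\Xi\|_{L^{2n}}\le CA'^{\,C}\|G\|_{\mathbb D^{|\iota|,4n}}.$$

Let $|\kappa|+|\kappa'|\le n$. By the chain rule, $\partial_\theta^\kappa\mathbb E[\partial^{\kappa'}f(Z_1)]$ is a sum of terms $\mathbb E[\partial^{\kappa'+\iota}f(Z_1)G]$. Here $G$ is a product of $|\iota|\le|\kappa|$ derivatives of $Z_1$ in $\theta$, each of order at most $|\kappa|-|\iota|+1$. Integration by parts differentiates these $|\kappa'|+|\iota|$ more times, so the total order stays at most $n+1$.

The sum thus equals $\mathbb E[f(Z_1)\Xi]$ with $\|\Xi\|_{L^{2n}}\le CA'^{\,C}$. The required weight is $(-1)^{|\kappa'|}\mathbb E[\Xi\mid Z_1]$. ∎

**Proof of Proposition 3.3.** We split according to whether $[0,\Delta]$ contains a jump time.

*No jump.* For $\theta=(\eta,x)\in(-2\sqrt T,2\sqrt T)\times(-R,R)^d$, let
$$dZ_t=\eta\,b(x+\eta Z_t)\,dt+\sigma(x+\eta Z_t)\,dW_t,\qquad Z_0=0. \tag{8}$$
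At $\eta=0$, the variable $Z_1$ has density $\phi_{a(x)}$. At $\eta=\sqrt\Delta$, Brownian scaling shows that $\sqrt\Delta Z_1$ has the law of the increment given no jump.

Apply Lemma A.2, with $n=\beta+1\le r-1$ and $A'=CR$, to mollifications of $b$ and $\sigma$. Passing to the weak limit shows that the law of $Z_1$ is $(\beta+1,CR^C)$-regular. With $g$ its density, set
$$F_0=\frac{\sqrt g(\sqrt\Delta,\cdot,\cdot)-\sqrt g(0,\cdot,\cdot)}{\sqrt\Delta}=\frac1{\sqrt\Delta}\int_0^{\sqrt\Delta}\partial_\eta\sqrt g\;d\eta.$$
Lemma A.1 gives $\|F_0\|_{\beta,R}\le CR^C$.

*At least one jump.* If $\lambda=0$, take $F_1=0$. Otherwise, condition on the first and last jump times $t\le t'$, whose law does not depend on $x$. Put $\bar j(x,x')=j(x,x'-x)$, which is $(\beta,C)$-regular.

The kernel $\mathsf k$ from $X_{t-}$ to $X_{t'}$ is $\bar j$ if $t=t'$. Otherwise it is the composition $\bar j\,Q\,\bar j$, where $Q$ is the transition kernel of (1) over time $t'-t$. In this composition, derivatives in the initial point act on the first factor and derivatives in the final point act on the last. The weight is a conditional expectation of a product of two weights of $\bar j$. Integrating the last factor first shows that $\mathsf k$ is $(\beta,C)$-regular.

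Let $\Phi$ and $\Psi$ be the independent flows of the SDE without jumps over $[0,t]$ and $[t',\Delta]$. They are $C^{\beta+1}$ diffeomorphisms. Their derivatives of orders $1,\dots,\beta+1$ and their inverse Jacobians have all moments bounded, uniformly in the starting point (Kunita, 1990, Section 4.6). Given the flows, the density of $X_\Delta$ at $x''$ is
$$\mathsf k(\Phi(x),x')\,|\det\nabla\Psi(x')|^{-1},\qquad x'=\Psi^{-1}(x'').$$
By the chain rule, its weights of order at most $\beta$ are bounded by
$$V_\Phi(x)\,V_\Psi(x')\Big(1+\sum_{1\le|\kappa|\le\beta}|\Xi^{\mathsf k}_\kappa(\Phi(x),x')|\Big),$$
where $V_\Phi,V_\Psi$ are polynomials in the norms of the flow quantities just listed.

Raise this bound to the power $2\beta$, integrate against the density, and change variables from $x''$ to $x'$. Integrating successively over $\Psi$, $x'$ and $\Phi$ gives a bound independent of $x$. By the mixture property and a linear change of variables, the increment law given at least one jump is $(\beta,C)$-regular. Let $F_1$ be the square root of its density and apply Lemma A.1. This proves (6).

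*Moments and Fisher information.* Gronwall's inequality gives
$$\sup_{t\le T}|X_t|\le C\Big(1+|X_0|+\sup_{t\le T}\Big|\int_0^t\sigma\,dW\Big|+\sum_{t\le T}|X_t-X_{t-}|\Big).$$
The stochastic integral has bounded quadratic variation. By Assumption 3.2(3), the process $\exp(\sum_{u\le t}|X_u-X_{u-}|/A-At)$ is a supermartingale. Hence
$$\mathbb P\Big(\sup_{t\le T}|X_t|>C(1+|x|)+v\ \Big|\ X_0=x\Big)\le Ce^{-v/C}. \tag{9}$$
The same bound holds for $Z_1$ in (8). In particular, all moments of $X$ and $Y$ are bounded.

The bounds on $z$-derivatives hold for every $x$, by $L^2$-continuity. By convexity, the Fisher information of $p_\Delta(\cdot\mid x)$ is then at most $C(1+|x|)^C/\Delta$. Averaging over $x$ finishes the proof. ∎

### A.2 Proofs of Section 3.3

The first lemma approximates $F_0$ and $F_1$ by functions whose Gaussian convolutions are explicit.

**Lemma A.3.** Let $R,\Omega\ge1$ and $\|F\|_{\beta,2R}\le A'$. There is a real trigonometric polynomial $\mathsf T(x,z)$, with frequencies in $\frac{\pi}{4R^2}\mathbb Z^{2d}\cap[-\Omega,\Omega]^{2d}$ and coefficients bounded by $CA'$, such that $\widetilde F=e^{-|z|^2/R^2}\mathsf T$ satisfies, for $|x|_\infty\le R$,
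$$\|(F-\widetilde F)(x,\cdot)\|_2\le CA'(\Omega^{-\beta}+e^{-R^2})+\|F(x,\cdot)1_{\{|z|_\infty>R\}}\|_2.$$

*Proof.* Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $G=\chi(x/R)\chi(z/R)e^{|z|^2/R^2}F$, and let $G^{\rm per}$ be its $8R^2$-periodic extension.

Use the translation-invariant norm given by the supremum over $x$ of the $L^2$ norm over one period in $z$. In this norm, the derivatives of $G^{\rm per}$ up to order $\beta$ are at most $CA'$.

Take a real even Schwartz kernel whose Fourier transform equals one near zero and is supported in $[-1,1]^{2d}$. Let $\mathsf T$ be the convolution of $G^{\rm per}$ with this kernel at scale $1/\Omega$. All moments of positive order of the kernel vanish. Taylor's formula and Minkowski's inequality therefore bound the norm of $\mathsf T-G^{\rm per}$ by $CA'\Omega^{-\beta}$.

The suprema of $e^{-2|z|^2/R^2}$ over the noncentral period cells sum to at most $Ce^{-2R^2}$. Hence
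$$\|e^{-|z|^2/R^2}(\mathsf T-G)(x,\cdot)\|_2\le CA'(\Omega^{-\beta}+e^{-R^2}).$$
Finally, $e^{-|z|^2/R^2}G=\chi(z/R)F$ for $|x|_\infty\le R$. ∎

The next lemma converts Hellinger accuracy into score accuracy, without a lower bound on the density.

**Lemma A.4.** Let $p$ be a probability density, let $\tilde p\ge0$ be integrable, and let $\alpha,\rho,\epsilon>0$. Put $q(u)=\int\phi_{\rho^2I}(u-\alpha y)p(y)\,dy$ and define $\tilde q$ likewise from $\tilde p$. Let $e=-\rho\nabla q/q$. Let $\hat e$ be $-\rho\nabla\tilde q/(\tilde q+\epsilon)$ with each coordinate clipped to $[-\Lambda,\Lambda]$. For every Borel set $\mathsf U$,
$$\int_{\mathsf U\cap\{|e|_\infty\le\Lambda\}}|\hat e-e|^2q\le C\Lambda^2\big(\|\sqrt p-\sqrt{\tilde p}\|_2^2+\epsilon\operatorname{vol}(\mathsf U)\big).$$

*Proof.* Put $f=\sqrt{\tilde p}-\sqrt p$ and $\xi=(u-\alpha y)/\rho$, and let
$$V(u)=\epsilon+\int\phi_{\rho^2I}(u-\alpha y)(1+|\xi|^2)f(y)^2\,dy.$$
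Then $\int_{\mathsf U}V\le\epsilon\operatorname{vol}(\mathsf U)+(1+d)\|f\|_2^2$. Since $\tilde p-p=2\sqrt p\,f+f^2$, Cauchy–Schwarz gives
$$|\tilde q+\epsilon-q|\ \vee\ \rho|\nabla\tilde q-\nabla q|\le2\sqrt{qV}+V.$$

Suppose $|e|_\infty\le\Lambda$, so that clipping reduces the error. If $V\le q/25$, then $\tilde q+\epsilon\ge q/2$ and $|\hat e-e|\le5(1+|e|)\sqrt{V/q}$. Otherwise $q\le25V$ and $|\hat e-e|\le2\sqrt d\,\Lambda$. In both cases $|\hat e-e|^2q\le C\Lambda^2V$. ∎

**Lemma A.5.** Let $\Gamma\ge2$. Suppose a function on a compact set is computed by a circuit with $V\le e^\Gamma$ gates and depth at most $\Gamma$. The gates are constants, $+$, $\times$, $\max$, $\exp$, $\cos$, reciprocal and square root. Assume that all inputs and gate values are at most $e^\Gamma$ in absolute value, and that the arguments of the last two operations are at least $e^{-\Gamma}$. Then some network in $\mathcal F_{S,B}$, with $S\le V\Gamma^C$ and $B\le\Gamma^C$, approximates the function uniformly within $e^{-\Gamma}$.

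*Proof.* Each gate is $e^{C\Gamma}$-Lipschitz within distance $e^{-\Gamma}/2$ of its admissible arguments. It therefore suffices to approximate each gate there within $e^{-C\Gamma^2}$.

Sums and maxima are exact. A product of numbers bounded by $e^m$ is computed within $e^{-m}$ by a ReLU network of size $O(m)$ (Yarotsky, 2017, Proposition 3). The other gates reduce to products, with $n=\Gamma^C$:

- $\exp v$ and $\cos v$ are approximated by $(1+2^{-n}v)^{2^n}$ and $\operatorname{Re}(1+\mathrm i2^{-n}v)^{2^n}$, using $n$ squarings.
- $1/v$ is approximated by $c\prod_{i=0}^{n-1}(1+(1-cv)^{2^i})$, with $c=e^{-\Gamma}/2$.
- $\sqrt v$ is approximated by $n$ iterations of $t\mapsto(t+v/t)/2$, started at $e^\Gamma$.

Each elementary step amplifies errors by at most $e^{C\Gamma}$, so $m=\Gamma^C$ is enough. The network has depth $\Gamma^C$, so passing an operand forward through identity units costs $\Gamma^C$ weights.

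The weights are at most $e^{\Gamma^C}$, and on the given set the output is $e^{\Gamma^C}$-Lipschitz in them. Rounding to $\Gamma^C$ bits completes the construction. ∎

**Proof of Theorem 3.4.** Put $\mathsf X=[-\Lambda^2,\Lambda^2]^d$, $R=\Lambda^3$ and $\mathsf U=[-R,R]^d$. Call a quantity *negligible* if it is $O((NM)^{-c})$ for every $c$.

*Step 1: the density.* Apply Lemma A.3 to $F_0$ and $F_1$. The same periodization and convolution, applied to $\chi(x/R)a(x)$ in the supremum norm, give a symmetric trigonometric polynomial $\tilde a$. It has $\lesssim\Omega'^{\,d}$ terms and satisfies $|\tilde a-a|\le C\Omega'^{\,-r}$ on $\mathsf X$. After multiplying $\Omega'$ by a constant, $\tilde a\succeq I/(2A)$ on $\mathsf X$. If $\sigma$ is constant, take $\tilde a=a$.

Define $\tilde p\ge0$ by (6), with $\tilde a,\widetilde F_0,\widetilde F_1$ in place of $a,F_0,F_1$. The reverse triangle inequality in $\mathbb R^2$ gives
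$$\|\sqrt{p_\Delta}-\sqrt{\tilde p}\|_2^2\le2\|\sqrt{\phi_a}-\sqrt{\phi_{\tilde a}}\|_2^2+2\Delta\|F_0-\widetilde F_0\|_2^2+(1-e^{-\lambda\Delta})\|F_1-\widetilde F_1\|_2^2.$$
The first term is at most $C|a-\tilde a|^2$. For $x\in\mathsf X$, the integrals of $\Delta F_0^2$ and $(1-e^{-\lambda\Delta})F_1^2$ outside $\mathsf U$ are negligible, by (9) and its analogue for $Z_1$. Since $\lambda\le A$, we obtain
$$\sup_{x\in\mathsf X}\big\|\sqrt{p_\Delta(\cdot\mid x)}-\sqrt{\tilde p(\cdot\mid x)}\big\|_2^2\lesssim\Delta\Omega^{-2\beta}+\Omega'^{\,-2r}+(NM)^{-1}. \tag{10}$$

*Step 2: the network.* Write the two polynomials as $\mathsf T_i(x,z)=\sum_\omega c_{i,\omega}(x)e^{\mathrm i\omega\cdot z}$. There are $\lesssim\Omega^d$ coefficients, each a trigonometric polynomial with $\lesssim\Omega^d$ terms.

Expanding the squares expresses $\tilde p(y\mid x)$ as a sum of $\lesssim\Omega^{2d}$ terms $c\,e^{\mathrm i\omega\cdot y}\phi_\Sigma(y)$, where
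$$\Sigma\in\big\{\Delta\tilde a,\ \ \Delta(\tilde a^{-1}/2+2R^{-2}I)^{-1},\ \ \Delta R^2I/4,\ \ R^2I/4\big\}.$$
Each pair $(c,\Sigma)$ is computed with $O(1)$ gates from $\tilde a(x)$ and at most two coefficients. With $\Sigma_\tau=\alpha_\tau^2\Sigma+\rho_\tau^2I$, Gaussian conditioning gives
$$\int\phi_{\rho_\tau^2I}(u-\alpha_\tau y)e^{\mathrm i\omega\cdot y}\phi_\Sigma(y)\,dy=\phi_{\Sigma_\tau}(u)\exp\Big(\mathrm i\alpha_\tau\omega^\top\Sigma\Sigma_\tau^{-1}u-\tfrac12\rho_\tau^2\,\omega^\top\Sigma\Sigma_\tau^{-1}\omega\Big).$$
This expression and its gradient in $u$ also need $O(1)$ gates.

Let $\hat e(\tau,u,x)$ be as in Lemma A.4, with $\epsilon=(NM)^{-1}$. On $[h,\mathcal T]\times\mathsf U\times\mathsf X$, the function $-\hat e/\rho_\tau$ is computed by $\lesssim\Omega^{2d}+\Omega'^{\,d}$ gates. Summing along binary trees gives depth $O(\Lambda)$.

We have $\rho_\tau^2\ge c(1\wedge\tau)$, $\Sigma_\tau\succeq\rho_\tau^2I$ and $\tilde q+\epsilon\ge\epsilon$. The size conditions of Lemma A.5 therefore hold with $\Gamma=C\Lambda$. Let $s$ be the resulting network, with its output coordinates clipped at $\lceil\Lambda/\rho_1\rceil$. It has the stated size.

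*Step 3: the error.* Put $e_k=-\rho_ks^\star(\tau_k,U_k,X)=\mathbb E[\xi_k\mid U_k,X]$. By Jensen's inequality, $\mathbb E\exp(|e_k|^2/4)\le2^{d/2}$. Together with (9) and the exponential moment of $\mu_0$, this shows that the event
$$\{X\notin\mathsf X\}\cup\{U_k\notin\mathsf U\}\cup\{|e_k|_\infty>\Lambda\}$$
has negligible probability, uniformly in $k$. Since $|s|$ and $\mathbb E|s^\star|^4$ are at most $e^{C\Lambda}$, its contribution to $\mathcal E(s)$ is negligible.

On the complement, apply Lemma A.4 conditionally on $X$ and use (10). This gives
$$\mathcal E(s)\lesssim\Big(\frac1K\sum_k\rho_k^{-2}\Big)\big(\Delta\Omega^{-2\beta}+\Omega'^{\,-2r}+(NM)^{-1}\big).$$
The first factor is at most $CK^{-1}\sum_k(1+1/(kh))\le C(1+\log K)\le C\Lambda$. ∎

### A.3 Proofs of Section 3.4

Let $\mathsf Q_s(u_{0:K}\mid x)$ be the joint density of the sampler (4), and let $q_s(\cdot\mid x)$ be the density of $\widehat U_0$. Let $\mathsf f(u_{1:K}\mid y)$ be the density of the forward chain started at $y$. Define
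$$\underline q_s(y\mid x)=\exp\mathbb E\Big[\log\frac{\mathsf Q_s(y,U_{1:K}\mid x)}{\mathsf f(U_{1:K}\mid y)}\ \Big|\ U_0=y\Big].$$
Jensen's inequality gives $\underline q_s\le q_s$. Also $\underline q_s=e^{c(y)-\ell(s;x,y)}$, with $c$ independent of $s$.

**Lemma A.6.** Under Assumption 3.1,
$$\mathcal G(s):=\mathbb E\log\frac{p_\Delta(Y\mid X)}{\underline q_s(Y\mid X)}\le C\big[\mathfrak D+(1+\mathcal T)^2\mathcal E(s)\big].$$

*Proof.* The quantity $\mathcal G(s)$ is the KL divergence between the laws of $U_{0:K}$ and $\widehat U_{0:K}$, averaged over $X$. Apply the chain rule backwards from time $K$. By convexity, the terminal term is at most
$$\tfrac12\alpha_K^2M_2+\tfrac d2(\rho_K^2-1-\log\rho_K^2)\le C\alpha_K^2(M_2+d).$$

For the other terms, set
$$\bar w_k=2\log\frac{\alpha_{k-1}}{\alpha_k}=w_k-\frac{a_0h^2}2,\qquad v_k=e^{\bar w_k}-1,\qquad c_k=\frac{v_k}{w_k}.$$
Then $c_k\ge1/2$, $|c_k-1|\le C\bar h$, $v_k+w_k\le C\bar h$ and $\sum_k(v_k+w_k)\le C(1+\mathcal T)^2$.

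The variables $U_k/\alpha_k$ are the values of $Y$ plus a Brownian motion at the times $\mathsf t_k=\alpha_k^{-2}-1$. Put $\delta_k=\mathsf t_k-\mathsf t_{k-1}=v_k(1+\mathsf t_{k-1})$. Let $J(t)$ be the Fisher information of this heat flow given $X$, averaged over $X$, and let $J_k=J(\mathsf t_k)$. The function $J$ is nonincreasing and $J(t)\le J_\Delta\wedge(d/t)$. Hence
$$\mathbb E|s^\star(\tau_k,U_k,X)|^2=(1+\mathsf t_k)J_k\le J_\Delta+d,\qquad\sum_k\delta_kJ_k\le C(1+\mathcal T)^2(J_\Delta+d). \tag{11}$$

Tweedie's formula gives
$$m_k^\star:=\mathbb E[U_{k-1}\mid U_k,X]=e^{\bar w_k/2}U_k+v_ke^{-\bar w_k/2}s^\star,\qquad\mathbb E|U_{k-1}-m_k^\star|^2=v_k(d-\delta_kJ_k).$$
By the chain rule for entropy and de Bruijn's identity, the differential entropy of $U_{k-1}$ given $(U_k,X)$ is
$$\frac d2\log(2\pi ev_k)-\frac12\int_{\mathsf t_{k-1}}^{\mathsf t_k}J(t)\,dt.$$
This includes $k=1$, because $J_\Delta$ and $M_2$ are finite. Subtracting it from the Gaussian cross-entropy shows that the $k$th KL term equals
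$$\frac d2(c_k-1-\log c_k)+\frac{1-c_k}2\delta_kJ_k+\frac12\int_{\mathsf t_{k-1}}^{\mathsf t_k}(J(t)-J_k)\,dt+\frac{\mathbb E|m_k^\star-m_k^s|^2}{2w_k}.$$

The first terms sum to at most $CdK\bar h^2\le Cdh(1+\mathcal T)^3$. By (11), the second terms sum to at most $C\mathfrak D$. Summation by parts bounds the sum of the third terms by
$$C\bar h\sum_k(1+\mathsf t_{k-1})(J_{k-1}-J_k)\le C\bar h\Big(J_\Delta+\sum_k\delta_kJ_k\Big)\le C\mathfrak D.$$
Finally,
$$|m_k^\star-m_k^s|\le w_k|s-s^\star|+C\bar hw_k(|U_k|+|s^\star|).$$
By (11) and $\mathbb E|U_k|^2\le M_2+d$, the last terms sum to at most $C(1+\mathcal T)^2\mathcal E(s)+C\mathfrak D$.

We used $\mathcal T\ge1$ and $\bar h\le1$ only to bound $\rho_K^{-1}$ and $\bar h$. Both are always bounded in terms of $a_0,b_0,\mathcal T$. ∎

**Proof of Theorem 3.5.** Let $\mathbf p$, $\mathbf q_s$ and $\underline{\mathbf q}_s$ be the products of $p_\Delta$, $q_s$ and $\underline q_s$ along a path. The first two are the densities of $P_{0:M}$ and $P^s$ with respect to $\mu_0\otimes\mathrm{Leb}$. We have
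$$\underline{\mathbf q}_s\le\mathbf q_s,\qquad\mathbb E\log(\mathbf p/\underline{\mathbf q}_s)=M\mathcal G(s),\qquad\pi_n(s)\propto\pi(s)\prod_{i\le n}\underline{\mathbf q}_s(\mathcal Z^{(i)}).$$
The logarithms of likelihood ratios below have integrable negative parts, since their denominators are sub-probability densities.

Let $\mathcal Z^{(N+1)}$ be a fresh path. Convexity and telescoping give, for every $s$,
$$\begin{aligned}(N+1)\mathcal R_N(\widehat P^{\rm mix})&\le\sum_{n=0}^N\mathbb E\log\frac{\mathbf p(\mathcal Z^{(n+1)})}{\sum_{s'}\pi_n(s')\underline{\mathbf q}_{s'}(\mathcal Z^{(n+1)})}\\&=\mathbb E\log\frac{\prod_{i\le N+1}\mathbf p(\mathcal Z^{(i)})}{\sum_{s'}\pi(s')\prod_{i\le N+1}\underline{\mathbf q}_{s'}(\mathcal Z^{(i)})}\le(N+1)M\mathcal G(s)+\log\frac1{\pi(s)}.\end{aligned}$$

For the single network, put $\mathsf A_s=\int\sqrt{\mathbf p\,\mathbf q_s}>0$. Then
$$\mathbb E\sum_s\pi(s)\,\mathsf A_s^{-N}\prod_{i\le N}\sqrt{\mathbf q_s/\mathbf p}\,(\mathcal Z^{(i)})=1.$$
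Keep only the term $\hat s$, replace $\mathbf q_{\hat s}$ by $\underline{\mathbf q}_{\hat s}$, and apply Jensen's inequality. By the definition of $\hat s$, for every $s$,
$$-2N\,\mathbb E\log\mathsf A_{\hat s}\le\mathbb E\Big[\sum_{i\le N}\log\frac{\mathbf p}{\underline{\mathbf q}_{\hat s}}(\mathcal Z^{(i)})+2\log\frac1{\pi(\hat s)}\Big]\le NM\mathcal G(s)+2\log\frac1{\pi(s)}.$$
Since $\mathrm H^2(P_{0:M},P^s)=2(1-\mathsf A_s)\le-2\log\mathsf A_s$, Lemma A.6 gives both claims. ∎

**Proof of Corollary 3.6.** Induction over the layers, as in the proof of Lemma A.2 of ZLG, gives
$$|s_\theta-s_{\theta'}|_\infty(\tau_k,u,x)\le2(1+|u|+|x|)(L+1)D^{L+1}|\theta-\theta'|_\infty.$$
Put $\delta^{-1}=dNM(1+\mathcal T)(L+1)D^{L+1}$. For each sparsity pattern, partition the parameter cube into cells of side $\delta$. Keep one admissible network from each cell that contains one.

The logarithm of the number of networks kept is at most $CS_{\rm tot}(L+1)\log(NMD(1+\mathcal T))$. Every $s\in\mathcal F$ has a representative $s'$ with
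$$\mathcal E(s')\le2\mathcal E(s)+\frac{C(1+M_{X,2}+M_2)}{N^2M^2(1+\mathcal T)^2}.$$
Apply Theorem 3.5. ∎

**Proof of Theorem 3.7.** By (7), $\alpha_{\mathcal T}^2\le(NM)^{-2}$ and $\bar h\le(NM^2)^{-1}$. Proposition 3.3 then gives $M\mathfrak D\lesssim1/N$. Theorems 3.4 and 3.5, together with (5), yield
$$\mathfrak R_N\lesssim\Omega^{-2\beta}+M\Omega'^{\,-2r}+\frac{\Omega^{2d}+\Omega'^{\,d}}N.$$
Take $\Omega=N^{1/(2\beta+2d)}$ and $\Omega'=(NM)^{1/(2r+d)}$. For constant $\sigma$, the terms in $\Omega'$ are absent. ∎

### A.4 Proofs of Section 3.5

The following lemma passes from one-step separation to separation of path laws.

**Lemma A.7.** Let $P,P'$ be the laws of two $M$-step chains with increment kernels $P_\Delta,P'_\Delta$. Suppose $f(x,\cdot)$ has second moment at most $v$ under both kernels, for every $x$. Put $G(x)=\int f(x,y)(P_\Delta-P'_\Delta)(x,dy)$. Then, with $\bar\mu_M$ computed under $P$,
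$$\mathrm H^2(P,P')\ge\frac{M(\int G\,d\bar\mu_M)^2}{6(v+M\|G\|_\infty^2)}.$$

*Proof.* Let $\mathsf S=\sum_{m<M}\big[f(x_m,y_m)-\int f(x_m,y)P'_\Delta(x_m,dy)\big]$. Under $P'$ this is a sum of martingale differences, so $\mathbb E'\mathsf S=0$ and $\mathbb E'\mathsf S^2\le Mv$.

Under $P$ it is such a sum plus $\sum_mG(x_m)$. Thus $\mathbb E\mathsf S=M\int G\,d\bar\mu_M$ and $\mathbb E\mathsf S^2\le2Mv+2M^2\|G\|_\infty^2$. The claim follows from the Cauchy–Schwarz bound
$$(\mathbb E\mathsf S-\mathbb E'\mathsf S)^2\le2\,\mathrm H^2(P,P')\,(\mathbb E\mathsf S^2+\mathbb E'\mathsf S^2).\qquad∎$$

We also use two classical facts.

*Aronson's bound.* Consider $dX=\varsigma(X)\,dW$, where $\varsigma\in[1/2,2]$ is smooth and scalar with bounded gradient. For $t\le T$, its transition density is at least $ct^{-d/2}e^{-C|x-x'|^2/t}$ (Aronson, 1968). Consequently, an initial density that is at least $u$ on a unit cube remains at least $cu$ on that cube up to time $T$.

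*Fano's method.* Let $P^\omega$, $\omega\in\{0,1\}^n$, be laws with $n\ge8$. Suppose that $N\,\mathrm{KL}(P^\omega\|P^0)\le n/100$ for all $\omega$. Suppose also that $\mathrm H^2(P^\omega,P^{\omega'})\ge u$ whenever $\omega,\omega'$ differ in at least $n/8$ places. Then the minimax $\mathrm H^2$ risk from $N$ samples is at least $cu$ (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

**Proof of Theorem 3.8(1).** Take $b=0$. In both constructions we first choose $c_1$ small, then $c_2$ small, and then $N_0$ large.

*The jump term.* Take $\sigma=I$ and $\nu=\mathcal N(0,I)$, so that $\lambda=1$. Put
$$\delta=1/\lfloor c_1N^{1/(2\beta+2d)}\rfloor,\qquad\vartheta=c_2\delta^\beta.$$
The condition on $M$ gives $\sqrt\Delta/\delta\le c_1\sqrt T$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^{2d})$ with $|\psi|\le1$ and zero integral in $y_1$. Partition $[0,1]^d\times[1,2]^d$ into $n=\delta^{-2d}$ cubes. Let $\psi_\omega$ be the sum of the copies of $\psi$, rescaled in space, on the cubes selected by $\omega$. Set
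$$j_\omega(x,y)=\phi(y)+\vartheta\psi_\omega(x,y).$$
For small $c_2$ we have $j_\omega\ge\phi/2$, and Assumption 3.2 holds. The density $j_\omega(x,\cdot)$ is the image of $\nu$ under a monotone rearrangement $\gamma_\omega(x,\cdot)$ of the first coordinate. This map is smooth in $(x,z)$ and equals $z$ outside a compact set, so the model has the form (1).

All these models share the law of the Brownian motion and of the jump times. The chain rule over jumps and data processing give
$$N\,\mathrm{KL}(P^\omega\|P^0)\le NT\sup_x\mathrm{KL}(j_\omega(x,\cdot)\|\phi)\le CN\vartheta^2\le n/100.$$

Let $\omega,\omega'$ differ in at least $n/8$ places, and apply Lemma A.7 with $f=\psi_\omega-\psi_{\omega'}$. Then $\iint f^2\ge c$. Since $f$ vanishes for $|y|<1$, we may take $v=C\Delta$.

Given $k$ jumps in a step, coupling shows that the two increment laws are within $k\vartheta$ in total variation. Hence $\|G\|_\infty\le C\Delta\vartheta$, and the steps with $k\ge2$ contribute $O(\Delta^2\vartheta)$ to $G$. The steps with $k=1$ contribute
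$$\Delta e^{-\Delta}\vartheta\;\mathbb E\int f(x,y+W_\Delta)\,f(x+W_t,y)\,dy,$$
where $t$ is uniform on $[0,\Delta]$. As $f$ is $C/\delta$-Lipschitz,
$$G(x)\ge\Delta\vartheta\Big[e^{-T}\int f(x,y)^2\,dy-C\sqrt\Delta/\delta\Big].$$

By considering paths without jumps, $\bar\mu_M$ has density at least $c$ on $[0,1]^d$. For small $c_1$ we obtain $\int G\,d\bar\mu_M\ge c\Delta\vartheta$. Lemma A.7 gives $\mathrm H^2(P^\omega,P^{\omega'})\ge c\vartheta^2$, and Fano's method gives the lower bound $cN^{-\beta/(\beta+d)}$.

*The diffusion term.* Put $n_*=(NM)^{1/(2r+d)}$, so that the second term of (3) is $n_*^d/N$. We may assume that it exceeds the first, which means $N\le n_*^{\beta+d}$. Then $M\ge n_*^{2r-\beta}\ge n_*^2$. With
$$\delta=1/\lfloor c_1n_*\rfloor,\qquad\vartheta=c_2\delta^r,$$
we again have $\sqrt\Delta/\delta\le c_1\sqrt T\le1$.

Build $\psi_\omega(x)$ as before from a nonzero bump on $(0,1)^d$ bounded by one, using $n=\delta^{-d}$ cubes in $[0,1]^d$. Take $\lambda=0$ and $\sigma_\omega=(1+\vartheta\psi_\omega)I$. These models belong to the class.

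We first bound the one-step divergence; a related $\chi^2$ estimate appears in arXiv:2612.43998. Fix $x$ and $\omega$. Apply Lemma A.2 at regularity order two, with $\mathsf b=0$ and
$$\varsigma(\theta,z)=\big(1+\theta\psi_\omega(x+\sqrt\Delta z)\big)I,\qquad|\theta|<1/2.$$
The constants are uniform because $\sqrt\Delta\le\delta$. Let $g_\theta$ be the density of $Z_1$, so that $g_0=\phi$, and let $\Xi$ be the weight for $\partial_\theta$. Lemma A.1 and the fourth moments of $Z_1$ and $\Xi$ give
$$\|(\nabla_z+z/2)\partial_\theta\sqrt{g_\theta}\|_2\le\|\nabla_z\partial_\theta\sqrt{g_\theta}\|_2+\tfrac14\|z\,\Xi\sqrt{g_\theta}\|_2\le C.$$
Since $(\nabla_z+z/2)\sqrt\phi=0$, the Gaussian logarithmic Sobolev inequality yields
$$\mathrm{KL}(g_\vartheta\|\phi)\le2\|(\nabla_z+z/2)\sqrt{g_\vartheta}\|_2^2\le C\vartheta^2.$$
Therefore $N\,\mathrm{KL}(P^\omega\|P^0)\le CNM\vartheta^2\le n/100$.

For separation, put $\bar\psi=\psi_\omega-\psi_{\omega'}$ and $f(x,y)=\bar\psi(x)|y|^2/\Delta$, for which we may take $v=C$. Itô's isometry and the Lipschitz bound on the bumps give
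$$G(x)=d\,\vartheta\,\bar\psi(x)^2\big(2+\vartheta\psi_\omega(x)+\vartheta\psi_{\omega'}(x)\big)+O(\vartheta\sqrt\Delta/\delta).$$
Thus $\|G\|_\infty\le C\vartheta$. If $\omega,\omega'$ differ in at least $n/8$ places, Aronson's bound gives $\int G\,d\bar\mu_M\ge c\vartheta$ for small $c_1$.

Lemma A.7 now gives $\mathrm H^2(P^\omega,P^{\omega'})\ge c(1\wedge M\vartheta^2)$. Since $M\vartheta^2\ge cM(NM)^{-2r/(2r+d)}$, Fano's method completes the proof. ∎

**Proof of Theorem 3.8(2).** We construct two models that differ only in a region reached with probability of order $1/N$.

Put $l=\log N$, $b=0$ and $\lambda=1/(4NT)$. Take $\nu=\lambda\mathcal N(0,I)$ and $\gamma(x,z)=z+l\mathbf e_1$, where $\mathbf e_1$ is the first basis vector. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define
$$\sigma_0=I,\qquad\sigma_1(x)=\big(1+\chi(x_1-l/2)\big)I.$$
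Both models belong to the class, since $\lambda e^{l/A}\le1/(4T)$.

Drive the two models with the same noise. Their training sets coincide unless some path jumps or reaches $\{x_1\ge l/2\}$. For large $N$, this has probability at most
$$\tfrac14+2Ne^{-(l/2-1)^2/(2T)}\le\tfrac12.$$

Let $\mathsf C=l\mathbf e_1+[0,1]^d$ and $t_m\ge T/3$. With probability at least $c/N$, exactly one jump occurs before $t_m$, and it starts from a fixed bounded set. The position just after such a jump has density at least $c$ on $\mathsf C$. By Aronson's bound, $\mu_m$ has density at least $c/N$ on $\mathsf C$ in both models. For $M\ge2$, at least $M/3$ indices $m<M$ satisfy $t_m\ge T/3$.

For $x\in\mathsf C$, the two increment kernels are within $o(1)$ in total variation of $\mathcal N(0,\Delta I)$ and $\mathcal N(0,4\Delta I)$, respectively, as $N\to\infty$. This holds uniformly in $x$ and $M$. Hence $\mathrm H^2(P^0_\Delta(x,\cdot),P^1_\Delta(x,\cdot))\ge c$ on $\mathsf C$.

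Let $Q$ be any Markov law, with increment kernels $Q_m$. The chain rule, the bound $\mathrm{KL}\ge\mathrm H^2$ and the triangle inequality give
$$\sum_{i=0,1}\mathrm{KL}(P^i\|Q)\ge\frac cN\sum_{m<M:\ t_m\ge T/3}\int_{\mathsf C}\sum_{i=0,1}\mathrm H^2\big(P^i_\Delta(x,\cdot),Q_m(x,\cdot)\big)\,dx\ge\frac{c'M}N.$$
Apply this with $Q=\widehat P$ on the event where the training sets coincide. The two risks sum to at least $c'M/(2N)$. ∎
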